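# Binary Partitions with Approximate Maximum Gain: A Three-Quarters Law for Hyperplane-Based Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decision tree inducers compare splits by their gain, the reduction in impurity. When a nominal attribute has many values and there are $k>2$ classes, they commonly sort the values along a few directions and keep the best prefix. Some of these methods are known to approximate the minimum impurity, but this does not bound the gain that they lose.

We give a worst-case analysis of the gain. Suppose that every direction has absolute cosine at least $1/M$ with some direction that is tried, and that $M$ is the least such number. We prove that the approximation ratio for the Gini gain lies between $\Omega(M\log M)$ and $O(M^{3/2})$, and that the exponent $3/2$ cannot be improved. The one-versus-rest method has ratio $\Theta(k^{3/4})$ for the Gini gain. `Hypercube Cover` has ratio $(\log k)^{3/4-o(1)}$ for the Gini gain and $(\log N)^{3/4-o(1)}$ for the information gain, where $N$ is the number of examples. For the Gini gain, random directions are optimal, up to a constant factor and with constant probability, among all ways of choosing a given number of directions in advance.

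We also determine, up to constant factors, the ratio of `Twoing` for both gains and that of `PCext` for the Gini gain.

## 1 Introduction

A top-down tree inducer computes a split for each attribute and branches on the attribute whose split most reduces the impurity. The reduction is the *Gini gain* in CART [5] and the *information gain* when the impurity is the Entropy. It is also the measure of progress in the boosting analysis of decision trees [12].

For a nominal attribute and two classes, an optimal binary split is found by sorting the values by class frequency and trying all prefixes [5]. With more classes the problem is NP-hard [13, 14], and the standard methods imitate the two-class case. They give each value a linear score, sort, and try all prefixes. The score may be the frequency of one class, the frequency of a set of classes [5, 13], or a principal component [8].

Laber, Molinaro and Mello Pereira [13] proved that two such methods approximate the minimum impurity within constant factors. A guarantee of this kind can hold for a split with no gain at all. For instance, a binary split lowers the average Entropy by at most one bit, so when the Entropy is large every split has nearly minimum impurity. Here we ask what fraction of the best gain these methods retain.

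### 1.1 Problem Description

An instance is a collection $V$ of $n$ non-null vectors $\mathbf v_1,\dots,\mathbf v_n\in\mathbb Z_{\ge0}^k$. Coordinate $x$ of $\mathbf v_i$ is the number of examples with value $i$ and class $x$. Every class occurs, and $N=\sum_i\|\mathbf v_i\|_1$. For $S\subseteq[n]$, let $I(S)$ be the number of examples with value in $S$ times the Gini or Entropy impurity of their class distribution. The gain of the partition $(S,\bar S)$ is

$$\mathsf{gain}(S)=\frac{I([n])-I(S)-I(\bar S)}{N},$$

and $\mathsf{opt}$ is its maximum. The ratio of a method on an instance is $\mathsf{opt}$ divided by the gain of its output.

A *direction* is a vector $\mathbf d\in\mathbb R^k$ that is not a multiple of $\mathbf 1$. The procedure $\mathcal B_{\mathbf d}$ of [13] sorts the values by $\mathbf d\cdot\mathbf v_i/\|\mathbf v_i\|_1$ and returns the best prefix, in $O(nk+n\log n)$ time. For a finite set $\mathcal D$ of directions, $\mathcal B_{\mathcal D}$ returns the best output of $\mathcal B_{\mathbf d}$ over $\mathbf d\in\mathcal D$. We study four methods.

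- One-versus-rest (`OvR`) is $\mathcal B_{\mathcal D}$ with $\mathcal D=\{\mathbf e_1,\dots,\mathbf e_k\}$.
- `Hypercube Cover` (`HcC`) [13] is $\mathcal B_{\mathcal D}$ with $\mathcal D=\{0,1\}^k\setminus\{\mathbf 0,\mathbf 1\}$.
- `Twoing` [5] tries every grouping of the classes into two superclasses. It returns the split with the largest *two-class* gain, under the impurity measure being considered.
- `PCext` [8] sorts along the first principal component of the class distributions of the values, weighted by their numbers of examples. It tries each prefix, and also the partition obtained by exchanging the two values next to the cut.

All our bounds hold however ties are broken.

### 1.2 Our Results

Let $H=\mathbf 1^\perp$, let $P$ be the orthogonal projection onto $H$, and put $\hat{\mathbf d}=P\mathbf d/\|P\mathbf d\|$. Define

$$M(\mathcal D)=\Big(\min_{\mathbf u\in H,\ \|\mathbf u\|=1}\ \max_{\mathbf d\in\mathcal D}|\mathbf u\cdot\hat{\mathbf d}|\Big)^{-1}.$$

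If one counts only the gain that is visible along $\mathbf d$, one gets the ratio $M(\mathcal D)^2$ for Gini. However, $\mathcal B_{\mathbf d}$ evaluates its candidates with all $k$ classes. Our main result is that this always lowers the bound to its three-quarters power. The worst-case ratio of $\mathcal B_{\mathcal D}$ for the Gini gain satisfies

$$\Omega(M\log M)\ \le\ \text{ratio}\ \le\ 192\,M^{3/2},\qquad M=M(\mathcal D)$$

(Theorems 3.2 and 5.4). The upper end is attained by `OvR`, and by `HcC` up to a factor $O((\log\log k)^{3/4})$ (Theorem 5.3). The same argument bounds the ratio of `HcC` for the information gain (Theorem 4.2). Table 1 summarizes the results.

**Table 1.** Worst-case approximation ratios.

| Method | Gini gain | Information gain |
|---|---|---|
| `HcC` | $O((\log k)^{3/4})$ and $\Omega\big((\frac{\log k}{\log\log k})^{3/4}\big)$ | $O((\log N)^{3/4})$ and $\Omega\big((\frac{\log N}{\log\log N})^{3/4}\big)$ |
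| `OvR` | $\Theta(k^{3/4})$ | $\Theta(k)$ |
| `Twoing` | $\Theta(k)$ | $\Theta(\log N)$ |
| `PCext` | $\Theta(\log N)$ | $\Omega(N^{1/3})$ |

`HcC` and `Twoing` examine the same partitions, so the gap between their rows comes entirely from the rule that selects among them.

We also find the best use of a budget of $D$ sorts for the Gini gain. Put

$$M_D=1+\sqrt{k/\ln(2D)}.$$

With constant probability, $D$ Gaussian directions achieve ratio $O(M_D\ln(2M_D))$. No choice of $D$ directions made in advance does better, even a randomized one (Theorems 3.5 and 5.4). Thus a single random sort has a better guarantee than the $k$ sorts of `OvR`. For fixed $\epsilon>0$, $2^{\epsilon k}$ random sorts give a constant ratio, which the $2^k$ sorts of `HcC` do not.

Finally, [13] asks for an analysis of `PCext`. Besides the last row of Table 1, Section 6 shows that it is a 2-approximation for the minimum Gini impurity.

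### 1.3 Related Work

The closest work is [13]. It introduces $\mathcal B_{\mathbf d}$ and `HcC`, and proves that `HcC` is a 2-approximation of the minimum impurity for a class of measures containing Gini and Entropy. Partitions into more groups are studied in [7]. The connection between Gini and $k$-means is developed in [14], and axis-parallel cuts are shown to approximate the 2-means cost within a constant in [10]. These results concern the remaining impurity and give no multiplicative bound on the gain.

Bhatt, Nazer, Ordentlich and Polyanskiy [3] show that if a binary variable has mutual information $\beta$ with another variable, then a one-bit quantization of the latter retains an $\Omega(1/\log(2/\beta))$ fraction of it. Our upper bound for `Twoing` with Entropy is a version of their level-set argument. Theorem 4.2 goes below this logarithm. Logarithmic losses in rounding real vectors to sets also appear in [2, 4], and our upper bound on the gain ratio of `PCext` is of that familiar kind. Its impurity bound adapts the projection argument of [11]. The quantity $\sqrt{k/\log D}$ is known from estimating the radius of a convex body with few queries [6].

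Identity (3.1) is a discrete form of the IMS localization formula for Schrödinger operators [9]. We do not know of an earlier use of it for partition problems.

## 2 Preliminaries

Let $w_i=\|\mathbf v_i\|_1/N$, $\mathbf p_i=\mathbf v_i/\|\mathbf v_i\|_1$, $\mathbf q=\sum_iw_i\mathbf p_i$ and $\mathbf y_i=\mathbf p_i-\mathbf q\in H$. For $S\subseteq[n]$, put

$$w(S)=\sum_{i\in S}w_i,\qquad \mathbf a(S)=\sum_{i\in S}w_i\mathbf y_i,\qquad \mathbf p_S=\mathbf q+\frac{\mathbf a(S)}{w(S)}.$$

For vectors, $\|\cdot\|$ is the Euclidean norm. For functions on $[n]$ we write $\int_Sf=\sum_{i\in S}w_if(i)$, omitting $S$ when $S=[n]$, and $\langle f,h\rangle=\int fh$. Entropy is measured in nats.

### 2.1 The gain of one side

Expanding the definitions gives $\mathsf{gain}(S)=g(S)+g(\bar S)$, where $g(\emptyset)=0$ and

$$g_{Gini}(S)=\frac{\|\mathbf a(S)\|^2}{w(S)},\qquad g_{Entr}(S)=w(S)\sum_xq_x\,\varphi\Big(\frac{p_{S,x}}{q_x}-1\Big).$$

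Here $\varphi(r)=(1+r)\ln(1+r)-r\ge0$. In particular, some set $S$ has $g(S)\ge\mathsf{opt}/2$. We use the standard estimates

$$\frac{r^2}3\le\varphi(r)\le r^2\quad(|r|\le1),\qquad \frac r2\ln(1+r)\le\varphi(r)\le r\ln(1+r)\quad(r\ge0).\tag{2.1}$$

### 2.2 Threshold sets

The *threshold sets* of $\mathbf d$ are the sets $\{i:\pm\hat{\mathbf d}\cdot\mathbf y_i>\theta\}$ with $\theta>0$. Each is either empty or a side of a partition examined by $\mathcal B_{\mathbf d}$. Throughout, $G$ is the gain returned by the method under discussion. Thus, for $\mathcal B_{\mathcal D}$, we have $g(T)\le G$ for every threshold set $T$ of every $\mathbf d\in\mathcal D$.

**Lemma 2.1.** *If $T=\{i:\pm\hat{\mathbf d}\cdot\mathbf y_i>\theta\}$ and $g_{Gini}(T)\le G$, then $\|\mathbf a(T)\|\le G/\theta$.*

*Proof.* We have $\theta w(T)\le\|\mathbf a(T)\|$, so $\|\mathbf a(T)\|^2\le Gw(T)\le G\|\mathbf a(T)\|/\theta$. □

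**Lemma 2.2.** *If $\boldsymbol\eta\in\mathbb R^k$, $\lambda>0$ and $\lambda\|\boldsymbol\eta\|_\infty\le1$, then every set $T$ satisfies*

$$|\boldsymbol\eta\cdot\mathbf a(T)|\le\frac{g_{Entr}(T)}\lambda+\lambda\,w(T)\sum_xq_x\eta_x^2.$$

*Proof.* The convex conjugate of $\varphi$ is $e^s-1-s$. Hence $rs\le\varphi(r)+s^2$ for $|s|\le1$. Take $r=p_{T,x}/q_x-1$ and $s=\pm\lambda\eta_x$, multiply by $w(T)q_x/\lambda$, and sum over $x$. □

We also need the two-class theorem of [5, Theorem 4.5]: for Gini or Entropy with $k=2$, some prefix of the values sorted by the frequency of the first class is an optimal split.

## 3 Approximations for the Gini Gain

In Sections 3 and 4 we assume $\mathsf{opt}>0$, as otherwise there is nothing to prove.

### 3.1 A localization lemma

We will write the score $h$ along the optimal direction as an average of scores $z_l$ along the available directions. If the method fails, then every threshold set of every $z_l$ is nearly uncorrelated with $h$. The next lemma shows that $h$ then cannot be large on a heavy set. Let $\Psi_\theta(z)$ be the sign of $z$ when $|z|>\theta$, and $0$ otherwise.

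**Lemma 3.1 (Localization).** *Let $h=\sum_l\nu_lz_l$ be a convex combination of functions on $[n]$, and let $R\ge4$ be an integer. Suppose that, for all $l$ and all $0<\theta\le2^R$,*

$$\text{(a)}\quad\int(|z_l|-\theta)_+\le\frac W\theta,\qquad\qquad\text{(b)}\quad|\langle h,\Psi_\theta(z_l)\rangle|\le\frac A\theta.$$

*Then every set $S$ with $\int_Sh\ge w(S)$ satisfies $w(S)\le4AR+112\,W/R$.*

*Proof.* Partition $(0,\infty)$ into $J_{-R}=(0,2^{-R}]$, the intervals $J_j=(2^{j-1},2^j]$ for $|j|<R$, and $J_R=(2^{R-1},\infty)$. Define

$$h_j=\sum_l\nu_l\int_{J_j}\Psi_\theta(z_l)\,d\theta,$$

so that $h=\sum_jh_j$. These functions have three properties.

1. $|h_j|\le2^j$ for $j<R$, because $|\Psi_\theta|\le1$.
2. $\int|h_j|\le2W2^{-j}$ for $j>-R$, by (a) with $\theta=2^{j-1}$.
3. $\langle h,h_j\rangle\le A\ln2\le A$ for $|j|<R$, by (b).

The first two give $|\langle h_i,h_j\rangle|\le2W2^{i-j}$ for $i<j$.

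Let $\chi_j=1-|j|/R$ and $f=\sum_j\chi_jh_j$. From $2\chi_i\chi_j=\chi_i^2+\chi_j^2-(\chi_i-\chi_j)^2$ we obtain

$$\langle f,f\rangle=\sum_j\chi_j^2\langle h,h_j\rangle-\sum_{i<j}(\chi_i-\chi_j)^2\langle h_i,h_j\rangle.\tag{3.1}$$

Since $\chi_{\pm R}=0$ and $\sum_j\chi_j^2\le\sum_j\chi_j=R$, the first sum is at most $AR$. For each $s\ge1$, at most $2R$ pairs have $j-i=s$. Therefore

$$\langle f,f\rangle\le AR+2R\sum_{s\ge1}\frac{s^2}{R^2}\,2W2^{-s}=AR+\frac{24W}R.$$

Next we compare $f$ with $h$ on $S$. Property 1 for $j<0$ and property 2 for $j>0$ give

$$\int_S(h-f)=\sum_j\frac{|j|}R\int_Sh_j\le\frac{2w(S)+4W}R\le\frac{w(S)}2+\frac{4W}R.$$

Also $f\le\frac14+f^2$, so $\int_Sf\le w(S)/4+\langle f,f\rangle$. Adding these bounds gives

$$w(S)\le\tfrac34w(S)+AR+28W/R,$$

which is the claim. □

### 3.2 Analysis of a general set of directions

**Theorem 3.2.** *For every finite $\mathcal D$ with $M(\mathcal D)<\infty$, the ratio of $\mathcal B_{\mathcal D}$ for the Gini gain is at most $192\,M(\mathcal D)^{3/2}$.*

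*Proof.* Fix $S$ with $g(S)\ge\mathsf{opt}/2$. Write $\mathbf p_S-\mathbf q=\mu\mathbf u$ with $\mu>0$ and $\|\mathbf u\|=1$. Then $g(S)=\mu^2w(S)$, and the function $h(i)=\mathbf u\cdot\mathbf y_i/\mu$ satisfies $\int_Sh=w(S)$.

The support function of the convex hull of $\{\pm\hat{\mathbf d}:\mathbf d\in\mathcal D\}$ is at least $1/M(\mathcal D)$ on the unit vectors of $H$. So this hull contains $\mathbf u/M$, where $M=M(\mathcal D)\ge1$. Write

$$\mathbf u/M=\sum_l\nu_l\sigma_l\hat{\mathbf d}_l$$

with convex weights $\nu_l$ and signs $\sigma_l$. Put $z_l(i)=(M/\mu)\,\sigma_l\hat{\mathbf d}_l\cdot\mathbf y_i$, so that $h=\sum_l\nu_lz_l$.

Let $T$ be $\{z_l>\theta\}$ or $\{z_l<-\theta\}$. Lemma 2.1 gives $\|\mathbf a(T)\|\le MG/(\mu\theta)$. Hence

$$\Big|\int_Tz_l\Big|\le\frac{M^2G}{\mu^2\theta},\qquad\Big|\int_Th\Big|\le\frac{MG}{\mu^2\theta}.$$

So (a) and (b) hold for all $\theta>0$ with

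$$W=2M^2G/\mu^2,\qquad A=2MG/\mu^2.\tag{3.2}$$

Apply Lemma 3.1 with $R=\lceil4\sqrt M\rceil\le5\sqrt M$. It gives $\mu^2w(S)\le(40+56)M^{3/2}G$. □

**Corollary 3.3.** *For the Gini gain, `OvR` has ratio at most $192\,k^{3/4}$ and `HcC` has ratio at most $192\,(2+2\ln k)^{3/4}$.*

*Proof.* Suppose that a unit vector $\mathbf u\in H$ equals $\sum_lc_l\mathbf d_l$. Then

$$1=\sum_lc_l\,\mathbf u\cdot P\mathbf d_l\le\Big(\sum_l|c_l|\,\|\mathbf d_l\|\Big)\max_l|\mathbf u\cdot\hat{\mathbf d}_l|.$$

For `OvR` the sum in parentheses is $\|\mathbf u\|_1\le\sqrt k$, so $M\le\sqrt k$.

For `HcC`, list the positive coordinates of $\mathbf u$ as $u_1\ge\dots\ge u_s$ and put $u_{s+1}=0$. The positive part $\mathbf u^+$ is a combination of nested indicator vectors, and for it the sum is

$$\sum_r(u_r-u_{r+1})\sqrt r=\sum_ru_r(\sqrt r-\sqrt{r-1})\le\sum_r\frac{u_r}{\sqrt r}\le\|\mathbf u^+\|\sqrt{1+\ln k}.$$

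The negative part is treated in the same way. Hence $M\le\sqrt{2+2\ln k}$. □

### 3.3 Random directions

A better bound holds when the optimal direction lies halfway between two available ones. We keep $S$, $\mathbf u$, $\mu$ and $h$ from the proof of Theorem 3.2.

**Lemma 3.4.** *Let $\mathbf v\in H$ be orthogonal to $\mathbf u$, and let $M=\|\mathbf u+\mathbf v\|$. Then one of the directions $\mathbf u\pm\mathbf v$ has a threshold set $T$ with $\mathsf{opt}\le8M(1+\ln4M)\,g(T)$.*

*Proof.* Here let $G$ be the largest $g(T)$ over these threshold sets. Put $z_\pm(i)=(\mathbf u\pm\mathbf v)\cdot\mathbf y_i/\mu$. As before, $h=(z_++z_-)/2$, and (a) and (b) hold for all $\theta>0$ with the values (3.2).

The function $\psi(z)=\int_{1/4}^M\Psi_\theta(z)\,d\theta$ is odd, non-decreasing and 1-Lipschitz. Let

$$f=\tfrac12\big(\psi(z_+)+\psi(z_-)\big)=\tfrac12\big(\psi(z_+)-\psi(z_+-2h)\big).$$

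At every point $f$ lies between $0$ and $h$. So (b) gives $\langle f,f\rangle\le\langle h,f\rangle\le A\ln4M$.

Moreover, $|z-\psi(z)|\le\frac14+(|z|-M)_+$. By (a),

$$w(S)=\int_Sh\le\int_Sf+\frac{w(S)}4+\frac WM\le\frac{w(S)}2+A\ln4M+A.$$

Thus $\mu^2w(S)\le4M(1+\ln4M)G$. □

**Theorem 3.5.** *Let $\mathcal D$ consist of $D$ independent standard Gaussian vectors in $H$. On every instance, with probability at least $2/5$, the ratio of $\mathcal B_{\mathcal D}$ for the Gini gain is $O(M_D\ln(2M_D))$.*

*Proof.* Write the directions as $\tau_j\mathbf u+\mathbf g_j$ with $\mathbf g_j\perp\mathbf u$, and choose $j$ to maximize $|\tau_j|$. For a small absolute constant $c>0$, each of the events

$$|\tau_j|\ge c\sqrt{\ln(2D)},\qquad\|\mathbf g_j\|^2\le10k$$

has probability at least $0.9$. When both occur, $\|\mathbf u+\mathbf g_j/\tau_j\|=O(M_D)$.

Condition on all the $\tau$'s and on the unordered pair $\{\mathbf g_j,-\mathbf g_j\}$. The two signs remain equally likely, and by Lemma 3.4 at least one of them gives the stated ratio. □

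## 4 Approximations for the Information Gain

Fix $S$ with $g_{Entr}(S)\ge\mathsf{opt}/2$. Let $\alpha=w(S)$ and $r_x=p_{S,x}/q_x-1$, so that $g(S)=\alpha\sum_xq_x\varphi(r_x)$. For a set $X$ of classes, let $q(X)$ be its total frequency and $r_X$ the $\mathbf q$-weighted average of $r_x$ over $X$.

Let $G_2$ be the largest two-class gain over all groupings and all splits. Merging classes cannot increase mutual information. Together with the two-class theorem, this shows that `Twoing` and `HcC` both return a gain of at least $G_2$. For a non-empty proper set $X$ of classes, evaluating $S$ under the grouping $(X,\bar X)$ gives

$$\alpha\,q(X)\varphi(r_X)\le G_2.\tag{4.1}$$

Divide the classes with $r_x\ne0$ into *bands*:

- for each sign and each $j\ge0$, the classes where $r_x$ has that sign and $2^{-j-1}<|r_x|\le2^{-j}$;
- for each $j\ge0$, the classes with $2^{2^j}<1+r_x\le2^{2^{j+1}}$.

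Each $r_x$ is a fraction with denominator at most $N^2$, and $1+r_x\le N$. So there are $O(\log N)$ non-empty bands of the first kind and $O(\log\log N)$ of the second.

**Lemma 4.1.** *Every band $X$ satisfies $\alpha\sum_{x\in X}q_x\varphi(r_x)\le12\,G_2$. For the information gain, `Twoing` has ratio $O(\log N)$ and `OvR` has ratio at most $2k$.*

*Proof.* For a band of the first kind, (2.1) gives

$$\sum_{x\in X}q_x\varphi(r_x)\le4q(X)r_X^2\le12\,q(X)\varphi(r_X).\tag{4.2}$$

In a band of the second kind, $\ln(1+r_x)\le2\ln(1+r_X)$. So the sum is at most $2q(X)r_X\ln(1+r_X)\le4q(X)\varphi(r_X)$. The first claim follows from (4.1), and summing over the bands gives the bound for `Twoing`.

For a singleton $X$, inequality (4.1) holds with the gain of `OvR` in place of $G_2$. Summing over the classes gives the last claim. □

Threshold sets satisfy a weaker inequality for Entropy than for Gini, because Lemma 2.2 restricts $\lambda$. We therefore apply localization only to the bands where $|r_x|$ is very small. There are few other bands.

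**Theorem 4.2.** *`HcC` has ratio $O((\log N)^{3/4})$ for the information gain.*

*Proof.* Let $R=4\lceil(\log_2N)^{1/4}\rceil$. Call a band *deep* if it is of the first kind with $j\ge R$. By Lemma 4.1, the other bands contribute $O(R+\log\log N)\,G$ to $g(S)$.

Let $X_1,\dots,X_m$ be the non-empty deep bands. We have $m=O(\log N)$ and may assume $m\ge1$. Put $\beta_l=q(X_l)r_{X_l}^2$ and $\beta=\sum_l\beta_l$. By (4.2), the deep bands contribute at most $4\alpha\beta$. Define

$$\nu_l=\frac12\Big(\frac{\beta_l}\beta+\frac1m\Big),\qquad\boldsymbol\eta_l=\frac{r_{X_l}}{\beta\nu_l}\mathbf 1_{X_l},\qquad\boldsymbol\eta=\sum_l\nu_l\boldsymbol\eta_l.$$

Let $z_l(i)=\boldsymbol\eta_l\cdot\mathbf y_i$ and $h(i)=\boldsymbol\eta\cdot\mathbf y_i$. The $\nu_l$ sum to one, and $\int_Sh=\alpha\sum_l\beta_l/\beta=\alpha$. Since $\nu_l^2\ge\beta_l/(\beta m)$ and $\nu_l\ge1/(2m)$,

$$\sum_xq_x\eta_{l,x}^2\le\frac m\beta,\quad\|\boldsymbol\eta_l\|_\infty\le\frac{2m}{\beta2^R},\qquad\sum_xq_x\eta_x^2=\frac1\beta,\quad\|\boldsymbol\eta\|_\infty\le\frac1{\beta2^R}.$$

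Let $0<\theta\le2^R$, and let $T$ be $\{z_l>\theta\}$ or $\{z_l<-\theta\}$. This is a threshold set of $\mathbf 1_{X_l}$, so $g(T)\le G$. Lemma 2.2 applies to $\boldsymbol\eta_l$ with $\lambda=\theta\beta/(2m)$ and gives

$$\theta w(T)\le\Big|\int_Tz_l\Big|\le\frac{2mG}{\beta\theta}+\frac{\theta w(T)}2.$$

Hence $w(T)\le4mG/(\beta\theta^2)$ and $|\int_Tz_l|\le4mG/(\beta\theta)$. The lemma also applies to $\boldsymbol\eta$ with $\lambda=\theta\beta/(2\sqrt m)$ and gives

$$\Big|\int_Th\Big|\le\frac{2\sqrt m\,G}{\beta\theta}+\frac{\theta w(T)}{2\sqrt m}\le\frac{4\sqrt m\,G}{\beta\theta}.$$

The hypotheses of Lemma 3.1 therefore hold with $W=8mG/\beta$ and $A=8\sqrt m\,G/\beta$. We conclude that

$$\alpha\beta\le(32\sqrt m\,R+896\,m/R)\,G=O((\log N)^{3/4})\,G.\qquad\square$$

## 5 Lower Bounds

### 5.1 From point sets to instances

A *cloud* is a finite family of rational points with positive rational weights that is invariant under $\mathbf y\mapsto-\mathbf y$. For a subfamily $T$, define $w(T)$ and $\mathbf a(T)$ as before, and let $\mathsf{val}(T)=\|\mathbf a(T)\|^2/w(T)$. By Cauchy–Schwarz, $\mathsf{val}$ is subadditive on disjoint unions.

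For $\theta\ge0$, a *$(\mathbf d,\theta)$-cap* is a subfamily that contains all points with $\mathbf d\cdot\mathbf y>\theta$ and none with $\mathbf d\cdot\mathbf y<\theta$. The next lemma is a converse to Lemma 2.1.

**Lemma 5.1 (Padding).** *Given a cloud in $H$, a subfamily $S$ and a rational $\rho>0$, there is an instance with $k$ classes that has the following property for both Gini and Entropy. If every $(\hat{\mathbf d},\theta)$-cap $T$ of the cloud satisfies $\theta\|\mathbf a(T)\|\le\rho$, then $\mathcal B_{\mathbf d}$ has ratio $\Omega(\mathsf{val}(S)/\rho)$.*

*If the cloud has at most $Q$ points, and $\rho$ and all weights and coordinates are multiples of $1/Q$ of magnitude at most $Q$, then $N\le(kQ)^{O(1)}$.*

*Proof.* Choose powers of two $\sigma_0<\sigma_1$ with $\sigma_0\sum_iw_i\|\mathbf y_i\|\le\rho$ and $\sigma_1>2\max_i\|\mathbf y_i\|$. Let $\boldsymbol\varepsilon$ be uniform on a symmetric, 4-wise independent family of $O(k^2)$ vectors in $\{-1,1\}^k$ [1]. For each power of two $\sigma\in[\sigma_0,\sigma_1]$, add to the cloud a *layer* formed by the points $\sigma P\boldsymbol\varepsilon$, with total weight $\rho/\sigma^2$.

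For a unit vector $\mathbf e\in H$, we have $\mathbb E(\mathbf e\cdot\boldsymbol\varepsilon)^2=1$ and $\mathbb E(\mathbf e\cdot\boldsymbol\varepsilon)^4\le3$. By Hölder's inequality, a subfamily holding a fraction $\pi$ of layer $\sigma$ has

$$\|\mathbf a\|\le\rho/\sigma,\qquad\mathsf{val}\le\rho\min\{1,\sqrt{3\pi}\}.$$

For a $(\hat{\mathbf d},\theta)$-cap of the layer, Markov's inequality gives $\pi\le3\sigma^4/\theta^4$. When $\sigma\ge2\theta$, the Paley–Zygmund inequality gives $\pi\ge3/32$.

We claim that every $(\hat{\mathbf d},\theta)$-cap $T$ of the enlarged cloud has $\mathsf{val}(T)=O(\rho)$. Its parts in the layers with $\sigma<\theta$ have total value at most $\sum_{\sigma<\theta}3\rho\sigma^2/\theta^2\le4\rho$. Let $T'$ be the rest of $T$, and let $\theta'=\max\{\theta,\sigma_0\}$.

- If $2\theta'>\sigma_1$, then $T'$ lies in a single layer, and $\mathsf{val}(T')\le\rho$.
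- Otherwise some layer has $2\theta'\le\sigma<4\theta'$, so $w(T')=\Omega(\rho/\theta'^2)$. The original cloud contributes at most $\rho/\theta'$ to $\|\mathbf a(T')\|$, by the hypothesis or by the choice of $\sigma_0$. The layers contribute at most $2\rho/\theta'$. Hence $\mathsf{val}(T')=O(\rho)$.

This proves the claim. By symmetry it also holds for $-\hat{\mathbf d}$.

Now turn each point $\mathbf y$ into a value with class distribution $\mathbf 1/k+\delta\mathbf y$, where $\delta>0$ is rational and $\delta\|\mathbf y\|_\infty\le1/(2k)$ for all points. Give the value a number of examples proportional to its weight, and clear denominators. Under the size assumption, $\sigma_0^{-1}$, $\sigma_1$, $\delta^{-1}$ and a common denominator can all be taken to be $(kQ)^{O(1)}$.

In this instance $\mathbf q$ is uniform. The Gini gain of $(T,\bar T)$ is a fixed multiple of $\mathsf{val}(T)+\mathsf{val}(\bar T)$, and this sum is at most twice the value of the lighter side. By (2.1), the information gain is between $k/3$ and $k$ times the Gini gain. Since the cloud is symmetric, every partition examined by $\mathcal B_{\mathbf d}$ has a side that is a cap for $\hat{\mathbf d}$ or $-\hat{\mathbf d}$ and holds at most half of the weight. Comparing with the partition $(S,\bar S)$ finishes the proof. □

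### 5.2 The exponent 3/4 is tight

We plant a set that is displaced equally in all $m$ coordinates. A threshold on one coordinate would normally pick up its displacement in the others. We cancel this effect with a second set, cancel the effect of that set with a third at twice the scale, and continue for $m^{1/4}$ scales.

**Lemma 5.2.** *Let $R\ge2$ be an integer and $m=R^4$. There is a cloud in $\mathbb R^m$ with a subfamily of value at least $m$ and the following property. Let $\mathbf t\in\mathbb R^m$ satisfy, for some $l$,*

$$|t_l|\le1,\qquad\sum_{l'\ne l}|t_{l'}|\le1/m.\tag{5.1}$$

*Then every $(\mathbf t,\theta)$-cap $T$ has $\theta\|\mathbf a(T)\|=O(R)$.*

*Proof.* Let $U$ be uniform on $\{1+1/m,1+2/m,\dots,2\}$, with mean $\bar u$. Put $\kappa_j=1-j/R$. The cloud consists of the following components and their mirror images. Within a component, the weight is spread according to the law of a vector $\mathbf z$ with independent, identically distributed coordinates.

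- The *seed* has weight $1$, and its coordinates are distributed as $U$.
- For $0\le j<R$, *rung $j$* has weight $3R^2\kappa_j4^{-j}/(2R-1)$. A coordinate is $2^jU$ with probability $(2R-1)/(3R)$ and $-2^{j+1}U$ otherwise. Its mean is $-2^j\bar u/R$.

The seed has value $m\bar u^2\ge m$. Give the seed the scale $s=1$ and rung $j$ the scale $s=2^j$. A component of scale $s$ has weight at most $2R/s^2$ and coordinates of magnitude at most $4s$.

*Coordinate thresholds.* Let $T_0=\{z_l>\theta\}$ with $\theta>0$. Coordinate $l$ of $\mathbf a(T_0)$ is at most the sum of $8R/s$ over the components with $4s>\theta$. This sum is $O(R/\theta)$.

To any other coordinate, a component and its mirror image contribute

$$(\text{weight})\cdot(\text{mean})\cdot\big(\Pr[z_l>\theta]-\Pr[z_l<-\theta]\big).$$

Put $F_j=2^{-j}\Pr[2^jU>\theta]$ and $\zeta=2(R+1)/(2R-1)$, so that $1\le\zeta\le1+2/R$. The seed contributes $\bar uF_0$, and rung $j$ contributes $-\bar u\kappa_j(F_j-\zeta F_{j+1})$. Since $\kappa_0=1$ and $\kappa_R=0$, the total is

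$$\bar u\sum_{j=1}^R(\zeta\kappa_{j-1}-\kappa_j)F_j.$$

Each coefficient lies in $[0,3/R]$. Also $F_j=0$ unless $2^{j+1}>\theta$, so $\sum_jF_j\le4/\theta$. The total therefore lies in $[0,24/(R\theta)]$, and

$$\theta\|\mathbf a(T_0)\|\le O(R)+24\sqrt m/R=O(R).$$

*General caps.* Let $T$ be a $(\mathbf t,\theta)$-cap with $\theta>0$, and let $T_1=\{t_lz_l>\theta\}$. The preceding bound, symmetry and $|t_l|\le1$ give $\theta\|\mathbf a(T_1)\|=O(R)$.

In a component of scale $s$, the sets $T$ and $T_1$ can differ only where $|t_lz_l-\theta|\le4s/m$. Let $\pi$ be the probability of this event. We claim that $\theta\pi\le72s/m$.

This is clear if $\theta\le8s/m$ or $\pi=0$. Otherwise the event forces $t_lz_l\ge\theta/2$, so $\theta/(8s)\le|t_l|\le1$. The positive values of $t_lz_l$ are then at least $\theta/(8m)$ apart, and each has probability at most $1/m$. Hence $\pi\le(1+64s/\theta)/m$, and the claim follows from $\theta\le8s$.

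Each component thus changes $\theta\|\mathbf a\|$ by at most

$$\frac{72s}m\cdot\frac{2R}{s^2}\cdot4s\sqrt m=O(1/R).$$

There are $2R+2$ components, so the total change is $O(1)$. □

**Theorem 5.3.** *For all sufficiently large $k$, and for both gains:*

1. *there is an instance with $k$ classes on which `OvR` has ratio $\Omega(k^{3/4})$;*
2. *there is an instance with $k$ classes and $N\le k^{O(1)}$ on which `HcC` has ratio $\Omega((\log k/\log\log k)^{3/4})$.*

*Proof.* Take disjoint blocks of classes whose sizes $s_1,\dots,s_m$ are even perfect squares. Let $\mathbf b_l$ equal $s_l^{-1/2}$ on one half of block $l$, $-s_l^{-1/2}$ on the other half, and zero elsewhere. These vectors are rational and orthonormal, and they lie in $H$.

Embed the cloud of Lemma 5.2 by $\mathbf z\mapsto\sum_lz_l\mathbf b_l$. A direction $\mathbf d$ acts on it through $t_l=\hat{\mathbf d}\cdot\mathbf b_l$. If (5.1) holds for every direction used, then Lemma 5.1 gives the ratio $\Omega(m/R)=\Omega(m^{3/4})$.

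For `OvR`, take $s_l=4$ and the largest $R$ with $4R^4\le k$. Each $\mathbf t$ has at most one non-zero coordinate.

For `HcC`, take $s_l=B^l$ with $B=(4m)^4$, and the largest $R$ with $2B^m\le k$. Then $m=\Omega(\log k/\log\log k)$. Consider $\mathbf d=\mathbf 1_X$. Complementing $X$ only negates $\hat{\mathbf d}$, so we may assume $|X|\le k/2$. Then $\|P\mathbf d\|^2\ge|X|/2$ and

$$|t_l|\le\sqrt2\,\frac{\min\{|X|,B^l\}}{\sqrt{|X|B^l}}=\sqrt2\,B^{-|l-\log_B|X||/2}.\tag{5.2}$$

Choose $l\in[m]$ closest to $\log_B|X|$. The absolute values of the other coordinates sum to at most

$$\frac{2\sqrt2\,B^{-1/4}}{1-B^{-1/2}}\le\frac1m,$$

so (5.1) holds. Finally, the size condition of Lemma 5.1 holds with $Q=m^{O(m)}=k^{O(1)}$. □

Since $k\le N\le k^{O(1)}$ in the second part, it also gives the bound in terms of $N$ in Table 1.

### 5.3 A lower bound for every set of directions

**Theorem 5.4.** *The following hold for both gains.*

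1. *For every finite $\mathcal D$ with $M(\mathcal D)<\infty$, there is an instance on which $\mathcal B_{\mathcal D}$ has ratio $\Omega(M(\mathcal D)\ln(2M(\mathcal D)))$.*
2. *For every probability distribution over sets $\mathcal D$ of $D$ directions in $\mathbb R^k$, there is an instance on which, with probability at least $3/4$, $\mathcal B_{\mathcal D}$ has ratio $\Omega(M_D\ln(2M_D))$.*

*Proof.* Fix an integer $M\ge4$ and a rational $\mathbf u\in H$ with $\frac12\le\|\mathbf u\|\le1$. We first construct one instance on which every direction with $|\mathbf u\cdot\hat{\mathbf d}|\le1/M$ has ratio $\Omega(M\log M)$.

Let $J=\lfloor\log_4M\rfloor$, and let $\mathbf g$ be a standard Gaussian vector in $H$. For each $j\in[J]$ and each sign, spread weight $1/J$ according to the law of $\pm M\mathbf u+2^j\mathbf g$. The union of the components with positive sign has value at least $M^2/4$.

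Let $\gamma$ be the standard normal density, and put $\tau=M\mathbf u\cdot\hat{\mathbf d}\in[-1,1]$. For a $(\hat{\mathbf d},\theta)$-cap $T$, the two components with index $j$ contribute to $J\|\mathbf a(T)\|$ at most

$$M\Pr\big[|2^j\hat{\mathbf d}\cdot\mathbf g-\theta|\le1\big]+2^j\gamma\Big(\frac{\theta-\tau}{2^j}\Big)+2^j\gamma\Big(\frac{\theta+\tau}{2^j}\Big).$$

Since $\gamma(x)=O(e^{-x})$ and $4^j\le M$, this is $O(M2^{-j}e^{-\theta/2^j})$. As $\sum_j\theta2^{-j}e^{-\theta/2^j}=O(1)$, we get $\theta\|\mathbf a(T)\|=O(M/J)$.

Now replace $\mathbf g$ by symmetric, finitely supported, rational random vectors in $H$ that converge to it in $L^2$. The resulting change in $\theta\|\mathbf a(T)\|$ tends to zero uniformly over directions and caps. For large $\theta$, this holds because $\theta\|\mathbf a(T)\|$ is at most the second moment of the points of norm at least $\theta$. For bounded $\theta$, it holds because the Gaussian projections have uniformly bounded densities. So we obtain a cloud with the same bounds, and Lemma 5.1 gives the ratio $\Omega(MJ)$.

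Both statements are trivial when the claimed bound is a constant, so we may assume below that $M\ge4$.

For the first, take $M=\lfloor M(\mathcal D)\rfloor$. Let $\mathbf u\in H$ be a sufficiently close rational approximation to $3/4$ times a minimizer in the definition of $M(\mathcal D)$.

For the second, take $M=\lfloor\sqrt{k/(2\ln(16D))}\rfloor$ and $\mathbf u=P\boldsymbol\varepsilon/\sqrt k$, with $\boldsymbol\varepsilon$ uniform in $\{-1,1\}^k$. By Hoeffding's inequality, some direction has $|\mathbf u\cdot\hat{\mathbf d}|>1/M$ with probability at most $1/8$. By Markov's inequality, $\|\mathbf u\|<1/2$ with probability at most $4/(3k)\le1/8$. By averaging, some fixed $\mathbf u$ avoids both events with probability at least $3/4$ over $\mathcal D$. □

### 5.4 One-versus-rest with Entropy

Unlike `HcC`, the method `OvR` gets no improvement in the exponent for the information gain.

**Proposition 5.5.** *For even $k$, the worst-case ratio of `OvR` for the information gain is $\Omega(k)$.*

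*Proof.* Let $k=2m$, with classes $(j,0)$ and $(j,1)$ for $j\in[m]$. An example has a type $\ell\in\{0,\dots,m\}$, and each non-zero type has probability $\alpha=m^{-3}$. The example picks $j$ uniformly. Its class is $(j,1)$ if $j=\ell$ and $(j,0)$ otherwise.

Let $h_2$ be the binary entropy function. Separating type $0$ from the others has gain $h_2(\alpha)-m\alpha\,h_2(1/m)=\Omega(\alpha\ln m)$. Separating one non-zero type from the others has gain $h_2(\alpha)/m+O(\alpha^2)=O(\alpha\ln m/m)$.

Divide each type into $K$ values of equal weight. In the $s$-th value, with probability $s/K^2$, replace the class by a uniformly random class of the form $(j,1)$. Sorting by class $(x,0)$ or $(x,1)$ now puts type $x$ at one end and orders all other values by $s$.

Up to weight $1/K$, membership in any prefix is therefore a randomized function of whether $\ell=x$. By data processing and uniform continuity of mutual information, its gain is at most $O(\alpha\ln m/m)+o(1)$ as $K\to\infty$. The gain of separating type $0$ changes by $o(1)$. □

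## 6 `Twoing` and `PCext`

In this section we write $b(S)=w(S)w(\bar S)$. The Gini gain is then $\|\mathbf a(S)\|^2/b(S)$.

### 6.1 `Twoing`

**Theorem 6.1.** *The worst-case ratio of `Twoing` is $\Theta(k)$ for the Gini gain and $\Theta(\log N)$ for the information gain.*

*Proof.* For Gini, the best two-class gain of a split $S$ is $\|\mathbf a(S)\|_1^2/(2b(S))$. On $H$ we have $2\|\mathbf a\|^2\le\|\mathbf a\|_1^2\le k\|\mathbf a\|^2$, so the ratio is at most $k/2$. The upper bound for Entropy is in Lemma 4.1.

For the lower bounds, take four values of equal weight with distributions $\mathbf 1/k+\delta(\pm\mathbf u\pm\mathbf v)$. Choose $\delta$ so that all frequencies are within $1\%$ of $1/k$. Up to a fixed factor and a relative error of $1\%$, the criterion of `Twoing` is $\|\mathbf a(S)\|_*^2/b(S)$. Here $\|\cdot\|_*$ is the $\ell_1$ norm for Gini. For Entropy, $\|\mathbf a\|_*$ is the maximum of $|\hat{\mathbf d}\cdot\mathbf a|$ over the directions of `HcC`.

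Suppose that $\|\mathbf v\|_*\ge2\|\mathbf u\|_*$. The split by the sign of $\mathbf v$ scores $\delta^2\|\mathbf v\|_*^2$. Every other split scores $0$, $\delta^2\|\mathbf u\|_*^2$ or $\delta^2\|\mathbf u\pm\mathbf v\|_*^2/3$, which is at most three quarters as much. So `Twoing` splits by the sign of $\mathbf v$, and its ratio is $\Omega(\|\mathbf u\|^2/\|\mathbf v\|^2)$.

For Gini, take $\mathbf u=\mathbf e_1-\mathbf e_2$, and let $\mathbf v\in H$ have $\ell_1$ norm $4$, spread equally over $2\lfloor k/2\rfloor$ coordinates. The ratio is $\Omega(k)$.

For Entropy, take $\mathbf u=\sum_{l\le m}\mathbf b_l$, with $m=\Theta(\log k)$ blocks of sizes $4^l$. By (5.2) with $B=4$, we have $\|\mathbf u\|_*\le3\sqrt2$, so $\mathbf v=9(\mathbf e_1-\mathbf e_2)$ is admissible. The ratio is $\Omega(\log k)$, and $N\le k^{O(1)}$ examples suffice. □

### 6.2 `PCext`

**Theorem 6.2.** *`PCext` is a 2-approximation for the minimum Gini impurity and has ratio at most $2(1+\ln N)$ for the Gini gain. Already for $k=4$, its worst-case ratio is $\Omega(\log N)$ for the Gini gain and $\Omega(N^{1/3})$ for the information gain.*

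*Proof.* Let $\Sigma=\sum_iw_i\mathbf y_i\mathbf y_i^{\top}$, with largest eigenvalue $\lambda$, and let $\mathbf u$ be the unit eigenvector used by `PCext`. By Cauchy–Schwarz, every unit vector $\mathbf e$ satisfies

$$(\mathbf e\cdot\mathbf a(S))^2/b(S)\le\mathbf e^\top\Sigma\mathbf e.\tag{6.1}$$

In particular $\mathsf{opt}\le\lambda$ for Gini.

*Impurity.* Apply the two-class theorem to an affine image of the scores $\mathbf u\cdot\mathbf y_i$. It shows that a prefix maximizes $(\mathbf u\cdot\mathbf a(S))^2/b(S)$. Applying (6.1) to the other eigenvectors then gives $\mathsf{opt}\le G+\operatorname{tr}\Sigma-\lambda$. The normalized impurity before splitting is $\tau=1-\|\mathbf q\|^2\ge\operatorname{tr}\Sigma$. Hence

$$\tau-G\le(\tau-\mathsf{opt})+(\tau-\lambda)\le2(\tau-\mathsf{opt}).$$

*Gini gain, upper bound.* Give each example the score of its value. If the $r$-th largest score is $s>0$, then the values with score at least $s$ form a prefix with gain at least $s^2r/N$. Thus $s^2\le GN/r$. Summing over $r$, and doing the same for the negative scores, gives $\lambda\le2(1+\ln N)G$.

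*Gini gain, lower bound.* Let $\mathbf c=(1,-1,0,0)$, $\mathbf c'=(0,0,1,-1)$ and $m\ge2$. Take the points $\pm2^j\mathbf c$ with weight $4^{-j}$ each, for $0\le j<m$, and the points $\pm2^m\mathbf c'$ with weight $m4^{-m}/2$ each. Convert this cloud into an instance as in Lemma 5.1, without adding layers. Then $N=2^{O(m)}$.

The principal direction is $\mathbf c$. In every examined partition, either one side consists of multiples of $\mathbf c$ of one sign, or both sides weigh at least $1/4$. In both cases the two sides have value $O(1)$. The single point $2^m\mathbf c'$ has value $m$.

*Information gain.* For an integer $t\ge2$, take two copies of each of the vectors $t\,(t^2\pm1,\ t^2\mp1,\ 1,\ 1)$, together with $(t^2,t^2,2,0)$ and $(t^2,t^2,0,2)$. Then $N=\Theta(t^3)$. The principal direction is again $\mathbf c$, so the last two values are in the middle of the order.

Both sides of every examined partition weigh at least $1/5$. Using $\varphi(r)\le r^2$, the gain of such a partition is at most

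$$\frac1{b(S)}\sum_x\frac{a_x(S)^2}{q_x}=O(t^{-4}).$$

Separating $(t^2,t^2,2,0)$ from the other values has gain $\Omega(t^{-3})$. □

## 7 Final Remarks

Methods with similar guarantees for the impurity can differ widely in the gain that they retain. For the Gini gain, evaluating candidates with all the classes lowers the bound $M^2$ to $O(M^{3/2})$, and random directions attain the best order possible for directions chosen in advance.

The Gini arguments use only Euclidean geometry, so they also apply to clustering. For weighted points in $\mathbb R^k$, the best axis-parallel cut retains an $\Omega(k^{-3/4})$ fraction of the between-cluster variance of the best 2-clustering, and this order is tight.

Our bounds are worst-case statements, and we have not tested the methods experimentally. Several questions remain open.

- Our bounds for `HcC` differ by a factor $O((\log\log k)^{3/4})$ for Gini and $O((\log\log N)^{3/4})$ for Entropy.
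- The instances that give $k^{3/4}$ for `OvR` have exponentially many examples. Its exact Gini ratio when $N$ is polynomial in $k$ is not determined here.
- We do not know the exact impurity ratio of `PCext`.
- We have no analogue of Theorem 3.5 for the information gain.
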